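\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\renewcommand{\P}{\operatorname{\mathbb{P}}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Random Transpositions and the Error of the\\ Chi-Squared Test on Contingency Tables}
\author{Claude}
\date{Autonomous unpublished manuscript}
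\maketitle

\begin{abstract}
Pearson's test of independence refers the chi-squared statistic of an $I\times J$ table to the chi-squared law with $d=(I-1)(J-1)$ degrees of freedom. Given the margins, the exact null law of the table is the Fisher-Yates distribution. This paper determines the Kolmogorov error of Pearson's approximation up to absolute constant factors, for all margins with $d\ge5$ and all expected counts at least $1$. The error is of order $|\sigma^2/2d-1|+1/(H\sqrt d)$, where $\sigma^2$ is the exact variance of the statistic and $H$ is the harmonic mean of the expected counts. The constants do not depend on the dimensions of the table or on its margins, and the statement fails for $d=4$. Under the same assumptions, a scaled chi-squared law with the correct mean and variance has error $O(1/(H\sqrt d))$. The proof rests on the decomposition of the statistic into eigenfunctions of the random transpositions chain on contingency tables.
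\end{abstract}

\section{Introduction}

The chi-squared test is the standard way to decide whether the rows and columns of a contingency table are independent. Its $p$-value comes from a limit theorem in which the dimensions of the table are fixed and every expected count tends to infinity. Real tables often have many cells and modest counts, and the approximation is then judged by rules of thumb. The best known asks for an expected count of $5$ in each cell. Cochran's version \cite{cochran} allows a fifth of the expected counts to be below $5$, provided that none is below $1$.

Simper \cite{simper} studied the Markov chain on contingency tables induced by random transpositions. Its stationary law is the exact null distribution of the test, and its eigenfunctions are polynomials. Section 5.1 of that paper points out that the chi-squared statistic is the sum of a constant, a linear eigenfunction and a quadratic eigenfunction, and proposes this decomposition as a tool for data analysis.

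This paper uses the decomposition to find how accurate the test is. For tables with at least five degrees of freedom and no expected count below $1$, the result is a formula in the margins that is both an upper and a lower bound for the error, up to absolute constants. The rest of this section fixes notation, states the results and compares them with earlier work.

\subsection{The Chi-Squared Statistic}

Let $\lambda=(\lambda_1\ge\dots\ge\lambda_I)$ and $\mu=(\mu_1\ge\dots\ge\mu_J)$ be partitions of $n$ with $I,J\ge2$. Let $\T_{\lambda,\mu}$ be the set of non-negative integer tables with these row and column sums. Throughout, $T$ has the \emph{Fisher-Yates distribution}
\[
\pi_{\lambda,\mu}(T)=\frac{\prod_i\lambda_i!\prod_j\mu_j!}{n!\prod_{i,j}T_{ij}!},\qquad T\in\T_{\lambda,\mu}.
\]
Put $p_i=\lambda_i/n$ and $q_j=\mu_j/n$. The \emph{expected counts} are $m_{ij}=np_iq_j$, and Pearson's statistic is
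\[
W=\sum_{i,j}\frac{(T_{ij}-m_{ij})^2}{m_{ij}},\qquad \sigma^2=\Var W .
\]
With $d=(I-1)(J-1)$, the largest possible error in a $p$-value is
\[
K(\lambda,\mu)=\sup_{x\in\R}\big|\P(W\le x)-\P(\chi^2_d\le x)\big|.
\]
The margins will enter through
\[
\alpha=\sum_i\frac1{p_i},\qquad \beta=\sum_j\frac1{q_j},\qquad S=\sum_{i,j}\frac1{m_{ij}}=\frac{\alpha\beta}{n},\qquad H=\frac{IJ}{S}.
\]
Thus $H$ is the harmonic mean of the expected counts. Also $\alpha\ge I^2$ and $\beta\ge J^2$, with equality for equal row sums and equal column sums respectively.

\subsection{Main Results}

\begin{theorem}\label{thm:main}
Suppose that $d\ge5$ and $m_{ij}\ge1$ for all $i,j$. Then
\begin{equation}\label{eq:main}
K(\lambda,\mu)\asymp\frac{\big|(\alpha-I^2)(\beta-J^2)-2(J-1)\alpha-2(I-1)\beta\big|}{nd}+\frac{\alpha\beta}{nd^{3/2}}
\asymp\Big|\frac{\sigma^2}{2d}-1\Big|+\frac1{H\sqrt d}.
\end{equation}
Here $\asymp$ means that the ratio of the two sides lies between two positive absolute constants.
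\end{theorem}

The first term measures a mismatch in the variance. Nass \cite{nass} proposed correcting the test by fitting a scaled chi-squared law to the exact mean and variance. The next theorem shows that this removes the first term, and it allows smaller expected counts.

\begin{theorem}\label{thm:nass}
Fix $0<m_0\le1$. Suppose that $d\ge5$, that $m_{ij}\ge m_0$ for all $i,j$, and that every row and column sum is at least $2$. Put $\eta=\sigma^2/(2\E W)$ and $f=2(\E W)^2/\sigma^2$. Then
\[
\sup_x\big|\P(W\le x)-\P(\eta\chi^2_f\le x)\big|\le\frac{C(m_0)}{H\sqrt d}.
\]
The upper bound in \eqref{eq:main} also holds under these assumptions, with a constant depending only on $m_0$.
\end{theorem}

\begin{corollary}\label{cor:main}
Suppose that $d\ge5$ and that all expected counts are at least $1$.
\begin{enumerate}[(a)]
\item $K(\lambda,\mu)\le C/H\le C/\min m_{ij}$, with $C$ an absolute constant.
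\item Along a sequence of such margins, $K(\lambda,\mu)\to0$ if and only if $\sigma^2/2d\to1$ and $H^2d\to\infty$.
\item If all row sums are equal and all column sums are equal, then $K(\lambda,\mu)\asymp\max(I,J)/n$.
\end{enumerate}
\end{corollary}

All three parts are read off from \eqref{eq:main}. Part (a) is a version of the rule of five that holds whatever the size of the table. Part (c) shows that for equal margins the relevant quantity is the smallest marginal total. An $I\times I$ table with one observation expected per cell has error of order $1/I$.

\begin{example}
Consider $2\times J$ tables with $8\mid J$, $n=36J$ and row sums $(30J,6J)$, so that $\alpha=36/5$. If every column sum is $36$, then the expected counts are $30$ and $6$ and the rule of five is satisfied. Nevertheless \eqref{eq:main} shows that $K$ stays bounded away from $0$ as $J\to\infty$.

Now give five eighths of the columns sum $54$ and the others sum $6$. Three sixteenths of the cells then have expected count $1$. Here $\beta=8J^2/3$, the terms of order $J^2$ in the first numerator of \eqref{eq:main} cancel, and $K\asymp J^{-1/2}$.
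\end{example}

\begin{remark}
The condition $d\ge5$ cannot be weakened to $d\ge4$; see Example \ref{ex:four}. The rate in Theorem \ref{thm:nass} is also optimal in general. For equal margins, $W$ takes values in a progression of step $2/H$ and has variance $O(d)$. It therefore has an atom of size at least $c/(H\sqrt d)$, which no continuous law can match.
\end{remark}

\subsection{Related Work}

For tables of fixed dimensions, the conditional limit theorem is classical; see \cite{kangKlotz}. The exact mean and variance of $W$ are due to Haldane \cite{haldane} and Dawson \cite{dawson}. Lewis, Saunders and Westcott \cite{lsw} used the first three moments to assess the rules of thumb. Normal approximations for large tables and for related permutation statistics appear in \cite{koehler} and \cite{barbourChen}.

Rates for the chi-squared approximation have mostly been studied for the goodness-of-fit test, where the counts form one multinomial vector with $k$ cells. For fixed cell probabilities, Yarnold \cite{yarnold} proved the rate $n^{-(k-1)/k}$, and G\"otze and Ulyanov \cite{gu} proved the rate $n^{-1}$ for $k\ge6$. The latter belongs to the theory of quadratic forms in sums of independent vectors \cite{bg, gotze04, gz}, where the constants depend on the dimension. Gaunt, Pickett and Reinert \cite{gpr} used Stein's method and a parity argument to obtain explicit bounds of order $n^{-1}$ for smooth test functions. Their Kolmogorov bound has order $(n\min p_j)^{-1/6}$. See also \cite{baxOuimet}, and \cite{rw} for limit theorems with many cells.

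Goodness of fit is a limiting case of Theorem \ref{thm:main}: take $I=2$ and let $\lambda_1\to\infty$ with $\lambda_2$ and the $q_j$ fixed. The new difficulty with two fixed margins is that there are no independent summands, and the number of constraints grows with the table. I know of no earlier bound of the optimal order for this test that is uniform in the margins.

Several tools below come from elsewhere. Using a reversible chain for integration by parts is Stein's method of exchangeable pairs \cite{stein}, which Mann \cite{mann} applied to the uniform multinomial. Turning such an identity into a differential equation for the characteristic function is due to Tikhomirov \cite{tikhomirov}. The gain from odd monomials in Lemma \ref{lem:monomial} is a form of the parity argument in \cite{gpr}. Lemma \ref{lem:block} is a one-dimensional instance of the Weyl--G\"otze symmetrization and lattice method \cite{gotze79, gotze04}. The lower bound is in the spirit of Hall's leading term approach \cite{hall}.

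\subsection{Outline}

Section \ref{sec:background} reviews the chain, the moments of $W$ and a lattice point theorem. Section \ref{sec:char} derives a differential equation for the characteristic function of $W$ and shows that its error term decays. Section \ref{sec:bounds} proves the upper and lower bounds. Section \ref{sec:future} lists some open questions.

\section{Background}\label{sec:background}

From now on, all $m_{ij}\ge m_0$ and all row and column sums are at least $2$. The second assumption follows from the first when $m_0=1$, because $\lambda_I\ge m_0J$ and $\mu_J\ge m_0I$. Constants $c,C$, and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $m_0$ and on any moment exponent in use. Norms $\|\cdot\|_p$ are taken in $L^p(\pi_{\lambda,\mu})$. Note that
\[
n\ge4,\qquad IJ\asymp d\lesssim n,\qquad d^2/n\le S\lesssim d,\qquad S/d^{3/2}\asymp1/(H\sqrt d).
\]

\subsection{Random Transpositions on Contingency Tables}

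For a cell $c=(i,j)$ put $Y_c=T_c/m_c-1$. The margin constraints give
\begin{equation}\label{eq:center}
\sum_ip_iY_{ij}=\sum_jq_jY_{ij}=0,\qquad W=\sum_cm_cY_c^2=\sum_cT_cY_c .
\end{equation}
A \emph{move} is an ordered quadruple $s=(i,j;k,l)$ with $i\ne k$ and $j\ne l$. It subtracts $1$ from the cells $(i,j),(k,l)$ and adds $1$ to the cells $(i,l),(k,j)$. Write $c\in s$ for these four cells, and $\Delta_sF$ for the change that the move makes in a function $F$. Put
\[
\omega_s=np_ip_kq_jq_l,\qquad r_s=\frac{T_{ij}T_{kl}}n=\omega_s(1+Y_{ij})(1+Y_{kl}).
\]
Let $P$ be the transition matrix of the chain in \cite{simper}, and let $L=\frac n2(P-\mathrm{Id})$. Then
\[
LF=\frac12\sum_sr_s\,\Delta_sF .\qquad\text{Define also}\qquad\Gamma(F,G)=\frac14\sum_sr_s\,\Delta_sF\,\Delta_sG .
\]
The chain is reversible for $\pi_{\lambda,\mu}$, so $\E[(-LF)G]=\E\Gamma(F,G)$. It is a lumping of random transpositions on $S_n$, whose second eigenvalue is $1-2/n$ \cite{ds}. Hence $\Var F\le\E\Gamma(F,F)$. Each $Y_c$ satisfies $LY_c=-Y_c$ \cite{simper}.

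The following consequence of the spectral gap goes back to \cite{aidaStroock}.

\begin{lemma}\label{lem:moment}
If $F$ is real and $p\ge2$ is a power of $2$, then $\|F-\E F\|_p^2\lesssim\|\Gamma(F,F)\|_{p/2}$.
\end{lemma}

\begin{proof}
Assume $\E F=0$. The case $p=2$ is the spectral gap inequality. For $p\ge4$, apply that inequality to $|F|^{p/2}$. The mean value theorem and reversibility give
\[
\|F\|_p^p-\|F\|_{p/2}^p\le\frac{p^2}2\E\big[|F|^{p-2}\Gamma(F,F)\big]\le\frac{p^2}2\|F\|_p^{p-2}\|\Gamma(F,F)\|_{p/2}.
\]
The claim follows by induction.
\end{proof}

\subsection{Fisher-Yates Distribution}

Each entry $T_c$ is hypergeometric, and a hypergeometric variable is distributed as a sum of independent Bernoulli variables \cite{vm}. Since $m_c\ge m_0$, Rosenthal's inequality gives
\[
\|Y_c\|_p\lesssim m_c^{-1/2},\qquad\|T_c\|_p\lesssim m_c,\qquad\|r_s\|_p\lesssim\omega_s .
\]
These bounds, with the inequalities of H\"older and Minkowski, will be used without comment. For a move $s=(i,j;k,l)$,
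\begin{equation}\label{eq:jump}
\Delta_sW=2y_s+b_s,\qquad y_s=Y_{il}+Y_{kj}-Y_{ij}-Y_{kl},\qquad b_s=\sum_{c\in s}\frac1{m_c}.
\end{equation}
Thus $\|\Delta_sW\|_p\lesssim b_s^{1/2}$. The expression $y_s$ vanishes if $k=i$ or $l=j$, so those terms may be added to any sum that contains it as a factor.

The small parameter attached to a cell or a move is
\[
\nu_{ij}=n\Big(\frac1{\lambda_i}+\frac In\Big)\Big(\frac1{\mu_j}+\frac Jn\Big),\qquad\nu_s=\sum_{c\in s}\nu_c .
\]
Directly from the definition,
\begin{equation}\label{eq:nu}
\max\Big(\frac1{m_{ij}},\frac{IJ}n\Big)\le\nu_{ij}\lesssim1,\qquad\sum_{k\ne i,\,l\ne j}p_kq_l\,b_{(i,j;k,l)}\le\nu_{ij}.
\end{equation}
Also $\sum_cm_c\nu_c=4IJ$, and $\sum_cm_c\nu_c^2=(\alpha+3I^2)(\beta+3J^2)/n\le16S$. Summing $\omega_s$ over the moves that have a given cell $c$ in a given position gives at most $m_c$. Therefore
\begin{equation}\label{eq:sums}
b_s\le\nu_s,\qquad\sum_s\omega_s\nu_s\lesssim d,\qquad\sum_s\omega_s\nu_s^2\lesssim S .
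\end{equation}
In particular $\|W\|_p\lesssim d$ and $\|\Gamma(W,W)\|_p\lesssim d$. By Lemma \ref{lem:moment},
\begin{equation}\label{eq:Wmoments}
\|W-\E W\|_p\lesssim\sqrt d .
\end{equation}

\subsection{Moments of the Chi-Squared Statistic}\label{sec:moments}

Divide $\{1,\dots,n\}$ into rows of sizes $\lambda_i$, and let $\lambda(a)$ be the size of the row containing $a$. Put
\[
A_{ab}=\frac{\mathbf 1(a,b\text{ lie in the same row})}{\lambda(a)}-\frac1n,\qquad x_a=\frac1{\lambda(a)}-\frac In .
\]
The matrix $A$ is an orthogonal projection of rank $I-1$, with $A\mathbf1=0$ and $Ax=x$. A prime denotes the same object built from $\mu$. A uniform permutation $\tau$ produces a Fisher-Yates table, for which $W=n\sum_{a,b}A_{ab}A'_{\tau a,\tau b}$.

Let $\Pi=\mathrm{Id}-\mathbf1\mathbf1^{\top}/n$, and define $\widetilde A$ by
\begin{equation}\label{eq:split}
A=\frac{I-1}{n-1}\,\Pi+\frac n{n-2}\,\Pi\operatorname{diag}(x)\Pi+\widetilde A .
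\end{equation}
Then $\widetilde A$ is symmetric, with zero diagonal and zero row sums. Terms of different types in \eqref{eq:split} are orthogonal for the trace inner product, also after the indices are permuted. Hence
\begin{equation}\label{eq:decomp}
W=\frac{nd}{n-1}+\Lambda+Q,\qquad\Lambda=\frac{n^2}{n-2}\sum_ax_ax'_{\tau a},\qquad Q=n\sum_{a\ne b}\widetilde A_{ab}\widetilde A'_{\tau a,\tau b}.
\end{equation}
Both $\Lambda$ and $Q$ have mean zero. They are the linear and quadratic parts of $W$ considered in \cite{simper}.

To compute a moment, expand a product of copies of $\Lambda$ and $Q$, and group the terms by the pattern of coincidences among the indices. A pattern with $k$ distinct indices contributes a sum for $\lambda$ times the same sum for $\mu$, divided by $n(n-1)\cdots(n-k+1)$. Both sums run over distinct values of the indices. An index that occurs only once can be summed out, using $\sum x_a=0$ or $\widetilde A\mathbf1=0$. This leaves minus the sum of the patterns in which it is identified with another index.

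Put $e_k=\sum_ax_a^k$ and $\gamma_1=\sum_{a,b}\widetilde A_{ab}^2$. The rule gives $\E\Lambda Q=0$. In $Q^2$ there are $2$, $4$ and $1$ patterns with two, three and four indices, and their sums are $\gamma_1$, $-\gamma_1$ and $2\gamma_1$. This recovers the Haldane--Dawson formula
\begin{equation}\label{eq:var}
\sigma^2=\frac{n^4e_2e_2'}{(n-1)(n-2)^2}+\frac{2n\gamma_1\gamma_1'}{n-3},\qquad e_2=\frac{\alpha-I^2}n,\qquad\gamma_1=I-1-\frac{(I-1)^2}{n-1}-\frac{ne_2}{n-2}.
\end{equation}

\begin{lemma}\label{lem:var}
We have $\E W-d=d/(n-1)\lesssim S/d$, and
\begin{equation}\label{eq:varapprox}
\sigma^2-2d=\frac{(\alpha-I^2)(\beta-J^2)-2(J-1)\alpha-2(I-1)\beta}n+O\Big(\frac Sd\Big).
\end{equation}
In particular $|\sigma^2-2d|\lesssim S$. If $d$ is large enough in terms of $m_0$, then $\sigma^2\asymp d$.
\end{lemma}

\begin{proof}
The mean is given by \eqref{eq:decomp}. Since $\alpha/n\le I$, formula \eqref{eq:var} gives $\gamma_1=I-1-\alpha/n+O(I/n)$. Substituting yields \eqref{eq:varapprox} with error $O(S/n+d/n)$, which is $O(S/d)$.

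For the last claim, note that $\gamma_1\ge I-1-\alpha/(n-2)$ and $\alpha/n\le I/\max(2,m_0J)$. When $d$ is large, so is $n$, and either $I\ge10$ or $J$ is large. In both cases $\gamma_1\ge(I-1)/3$. The same argument applies to $\gamma_1'$, so $\sigma^2\ge2d/9$.
\end{proof}

Lemma \ref{lem:var} shows that the two expressions on the right of \eqref{eq:main} have the same order.

\subsection{Lattice Points}

The following theorem is used only for tables of bounded dimensions.

\begin{theorem}[G\"otze \cite{gotze04}; see also {\cite[Theorem 1.3]{gz}}]\label{thm:gotze}
Let $d\ge5$, and let $\mathcal E\subset\R^d$ be an ellipsoid centered at $0$ whose semi-axes lie between $1/R$ and $R$. For all $r\ge1$ and $y\in\R^d$,
\[
\#\big(\Z^d\cap(r\mathcal E+y)\big)=r^d\operatorname{vol}\mathcal E+O(r^{d-2}),
\]
with a constant depending only on $d$ and $R$.
\end{theorem}

\section{Eigenfunctions and the Characteristic Function}\label{sec:char}

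Write $\mathbf e=e^{\ii tW}$ and $\varphi(t)=\E\mathbf e$, and let $\Cov(F,\mathbf e)=\E[F\mathbf e]-\varphi(t)\E F$.

\subsection{A Differential Equation}

Because $W$ has components in only two non-constant eigenspaces, the generator can be inverted on it explicitly.

\begin{lemma}\label{lem:G}
The function $G=\frac n{2(n-1)}\big(W+\sum_cY_c\big)$ satisfies $-LG=W-\E W$.
\end{lemma}

\begin{proof}
By \eqref{eq:jump}, a move changes $W+\sum_cY_c$ by $2y_s+b_s'$, where $b_s'=2/m_{il}+2/m_{kj}$. By \eqref{eq:center}, $\sum_sr_sy_s=-2W$. Also
\[
\frac12\sum_sr_sb_s'=\frac2n\sum_{i,l}\frac{(\lambda_i-T_{il})(\mu_l-T_{il})}{m_{il}}=2d+\frac{2W}n .
\]
So $L(W+\sum_cY_c)=2d-2(1-1/n)W$.
\end{proof}

All error terms will be kept in the following form. It allows them to be estimated at large $t$ for the upper bound, and differentiated near $t=0$ for the lower bound.

\begin{definition}
A function of the table is \emph{local} if it is a sum of functions that each depend on at most eight cells. Write $h(t)=O_*(a)$ if $h(t)=\E[\rho_t\mathbf e]$ for all real $t$, where $\rho_t$ is local, is smooth in $t$, and satisfies
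\[
\|\partial_t^j\rho_t\|_2\lesssim a(1+|t|),\qquad0\le j\le3 .
\]
\end{definition}

Such bounds can be added. They are preserved under multiplication by a function of $t$ that is bounded together with its first three derivatives. Note that $\varphi=O_*(1)$.

\begin{lemma}\label{lem:monomial}
Let $s_0$ be a move and put $\nu=\nu_{s_0}$. If $M_0$ is a monomial of degree $r\le4$ in the variables $Y_c$, $c\in s_0$, then
\[
\E M_0=O\big(\nu^{\lceil r/2\rceil}\big),\qquad\Cov(M_0,\mathbf e)=t\,O_*\big(\nu^{\lceil r/2\rceil}\big).
\]
\end{lemma}

\begin{proof}
Use induction on $r$, the case $r=0$ being trivial. Write $M_0=Y_cM$ with $c=(i,j)$, and let the cells of $s_0$ be $\{i,i'\}\times\{j,j'\}$. For a quantity $a_s$ depending on a move, put
\[
\langle a\rangle=\sum_{k\ne i,\,l\ne j}\frac{T_{kl}}n\,a_{(i,j;k,l)} .
\]
For any function $h$ we have $\E[Y_ch]=\E\Gamma(Y_c,h)$. By reversibility, the moves that raise $T_c$ contribute as much as those that lower it. Thus $\E[Y_ch]=-\E[(1+Y_c)\langle\Delta h\rangle]$. Taking $h=M\mathbf e$ gives
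\begin{equation}\label{eq:ibp}
\E[M_0\mathbf e]=-\E\big[(1+Y_c)\langle\Delta M\rangle\,\mathbf e\big]-\E\big[(1+Y_c)\big\langle(M+\Delta M)(e^{\ii t\Delta W}-1)\big\rangle\,\mathbf e\big].
\end{equation}

\emph{The first term.} Expand $\Delta M$ according to the set of $k\ge1$ factors that change. A factor $Y_{c'}$ that changes is replaced by $\pm1/m_{c'}$. The total weights in $\langle\cdot\rangle$ of the moves that change $(i,j)$, $(i,j')$, $(i',j)$ and $(i',j')$ are respectively
\[
\frac{n-\lambda_i-\mu_j+T_{ij}}n,\qquad\frac{\mu_{j'}-T_{ij'}}n,\qquad\frac{\lambda_{i'}-T_{i'j}}n,\qquad\frac{T_{i'j'}}n .
\]
The weight of the moves that change several given cells is again one of these four. Each of them is a bounded constant plus or minus $m_{c'}Y_{c'}/n$. So $-(1+Y_c)\langle\Delta M\rangle$ is a polynomial in the same four variables. Its terms have coefficient $O(\nu^k)$ and degree between $r-1-k$ and $r+1-k$. Degree $r$ occurs only when $k=1$, and each factor of $M$ then contributes exactly $M_0/n$. Hence
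\[
-(1+Y_c)\langle\Delta M\rangle=\frac{r-1}nM_0+M_1,
\]
where each term of $M_1$ has degree $r'<r$ and coefficient $O(\nu^k)$, with $r'+2k\ge r$. By induction, $M_1$ satisfies both bounds claimed for $M_0$. Since $(r-1)/n\le3/4$, setting $t=0$ in \eqref{eq:ibp} proves the bound on $\E M_0$.

\emph{The second term.} We have $\|Y_c\|_p\lesssim\nu^{1/2}$, $\|M\|_p\lesssim\nu^{(r-1)/2}$ and $\|\Delta_sM\|_p\lesssim\nu^{r/2}$. By \eqref{eq:nu}, $\|\langle|\Delta W|\rangle\|_p\lesssim\nu^{1/2}$, and $\|\langle|\Delta W|^k\rangle\|_p\lesssim\nu$ for fixed $k\ge2$. Write $e^{\ii z}-1=\ii z+z^2g(z)$, where $g$ and its derivatives are bounded on $\R$. The last expectation in \eqref{eq:ibp} becomes
\[
\ii t\,\E\big[M\langle\Delta W\rangle\,\mathbf e\big]+t\,O_*\big(\nu^{(r+1)/2}\big).
\]
The remainder is local, since each of its terms involves only the cells of $s_0$ and of one further move through $c$. By \eqref{eq:center} and \eqref{eq:jump},
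\[
\langle\Delta W\rangle=-2Y_c-2W/n+\langle b\rangle .
\]
The last two summands are sums of functions of one cell, and their norms are $O(\nu)$ by \eqref{eq:nu}. So the expectation equals $-2\ii t\,\E[M_0\mathbf e]+t\,O_*(\nu^{(r+1)/2})$.

Now subtract from \eqref{eq:ibp} its value at $t=0$ multiplied by $\varphi(t)$. The result is
\[
\Big(1-\frac{r-1}n-2\ii t\Big)\Cov(M_0,\mathbf e)=\Cov(M_1,\mathbf e)+2\ii t\,\varphi(t)\E M_0+t\,O_*\big(\nu^{(r+1)/2}\big).
\]
The right side is $t\,O_*(\nu^{\lceil r/2\rceil})$, and the factor on the left has real part at least $1/4$.
\end{proof}

\begin{proposition}\label{prop:ode}
The characteristic function of $W$ satisfies
\[
\varphi'(t)=\Big(\ii\E W-\frac{\sigma^2t}{1-2\ii t}\Big)\varphi(t)+t^2\,O_*(S).
\]
\end{proposition}

\begin{proof}
Let $\Psi=\Cov(W,\mathbf e)$, so that $\varphi'=\ii(\varphi\E W+\Psi)$. Lemma \ref{lem:G} gives $\Psi=\E\Gamma(G,\mathbf e)$ and $\sigma^2=\E\Gamma(G,W)$. Use the trapezoid rule in the form
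\[
e^{\ii z}-1=\frac{\ii z}2(1+e^{\ii z})+z^3g(z),\qquad z=t\Delta_sW,
\]
where again $g$ and its derivatives are bounded. The product $\Delta_sG\,\Delta_sW$ is unchanged when a move is reversed. By reversibility, the summands $1$ and $e^{\ii z}$ therefore contribute equally, and
\[
\Psi=\ii t\,\E[\Gamma(G,W)\mathbf e]+\frac{t^3}4\E\Big[\mathbf e\sum_sr_s\,\Delta_sG\,(\Delta_sW)^3g(t\Delta_sW)\Big].
\]
Since $\|\Delta_sG\|_p\lesssim b_s^{1/2}$, the last term is $t^2O_*(S)$ by \eqref{eq:sums}. Next,
\[
\Gamma(G,W)=\frac n{8(n-1)}\sum_s\omega_s(1+Y_{ij})(1+Y_{kl})(2y_s+b_s')(2y_s+b_s).
\]
By \eqref{eq:center}, the cross terms in $\sum_s\omega_sy_s^2$ vanish, and this sum equals $4W$. Remove $4y_s^2$ from each summand. What remains is $\omega_s$ times a sum of monomials of degree $r\le4$ with coefficients $O(\nu_s^k)$, where $r+2k\ge3$. For each of these, $k+\lceil r/2\rceil\ge2$. So Lemma \ref{lem:monomial} and \eqref{eq:sums} give
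\[
\Cov\big(\Gamma(G,W),\mathbf e\big)=\frac{2n}{n-1}\Psi+t\,O_*(S).
\]
The same lemma gives $\Psi=\sum_cm_c\Cov(Y_c^2,\mathbf e)=t\,O_*(d)$. As $d/n\le S$, the factor $2n/(n-1)$ may be replaced by $2$. Hence $(1-2\ii t)\Psi=\ii t\sigma^2\varphi+t^2O_*(S)$.
\end{proof}

\subsection{Decay of the Error Term}

Take the first $\lfloor I/2\rfloor+1$ rows and the first $\lfloor J/2\rfloor+1$ columns. Pair up these rows and these columns, discarding one if the number is odd. This produces $B\ge IJ/36$ disjoint $2\times2$ \emph{blocks}. At least half of all rows are no larger than any selected row, and likewise for columns. So every cell in a block has $m_c\ge H/4$.

Let $\mathcal G$ be the $\sigma$-field generated by the entries outside the blocks and by the row and column sums of each block. The weight $\prod1/T_c!$ factorizes, so given $\mathcal G$ the blocks are independent hypergeometric $2\times2$ tables. Call a block \emph{live} if its margins admit a filling in which every entry lies in $[m_c/C_0,\,C_0m_c]$. The constant $C_0$ is fixed in the next lemma. Being live is a $\mathcal G$-measurable event.

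\begin{lemma}\label{lem:live}
There are constants $C_0$ and $c$ such that, for each fixed $p$, the probability of having fewer than $cd$ live blocks is $O((dH)^{-p})$.
\end{lemma}

\begin{proof}
For a block $g$, let $z_g$ be the product and $w_g$ the sum of its four ratios $T_c/m_c$. Put $F_1=\sum_gz_g$ and $F_2=\sum_gw_g^5$. For a block in rows $i,k$ and columns $j,l$,
\[
\E\prod_{c\in g}T_c=\frac{\lambda_i(\lambda_i-1)\,\lambda_k(\lambda_k-1)\,\mu_j(\mu_j-1)\,\mu_l(\mu_l-1)}{n(n-1)(n-2)(n-3)}\ge\frac1{16}\prod_{c\in g}m_c .
\]
Hence $\E F_1\ge B/16$, and clearly $\E F_2\lesssim B$. Both functions satisfy $\|\Delta_sF\|_p\lesssim b_s$. By \eqref{eq:sums} and Lemma \ref{lem:moment}, $\|F-\E F\|_p\lesssim\sqrt S$ for every fixed $p$. Since $S/d^2\asymp1/(dH)$, we have $F_1\ge B/32$ and $F_2\le CB$ outside an event of probability $O((dH)^{-p})$.

Suppose that these two inequalities hold, and put $C_1=128C$. As $z_g\le w_g^4$, the blocks with $w_g>C_1$ contribute at most $B/128$ to $F_1$. So do the blocks with $z_g<1/128$. There are therefore at least $B/(64C_1^4)$ other blocks, and these are live with $C_0=128C_1^3$.
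\end{proof}

\begin{lemma}\label{lem:block}
Consider a live block with least expected count $m$. Let $\Theta(t)$ be the modulus of the conditional characteristic function, given $\mathcal G$, of its contribution to $W$. There is a constant $c_0$ such that for $0<t\le c_0m$,
\begin{equation}\label{eq:block}
\Theta(t)\le1-c\min(1,t^2),\qquad\Theta(t)^2\lesssim\frac1t+\frac tm,\qquad\int_t^{c_0m}\Theta(t')^8\,\frac{dt'}{t'}\lesssim\frac1{t^4}+\frac1m .
\end{equation}
\end{lemma}

\begin{proof}
Number the cells of the block so that $m_{11}=m$, and let $Z$ be the entry in that cell. The contribution to $W$ is $wZ^2$ plus an affine function of $Z$, where $w=\sum1/m_c\asymp1/m$. The margins of the block are comparable to those of the rank one array $(m_c)$. The formula for the hypergeometric variance then gives $N:=\Var(Z\mid\mathcal G)\asymp1/w$. All probabilities below are conditional on $\mathcal G$.

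\emph{Large $m$.} Write $Z$ as a sum of independent Bernoulli variables, and split it as $Z_1+Z_2$ with both variances at least $N/3$. Let $D=Z_1-\bar Z_1$, where $\bar Z_1$ is an independent copy of $Z_1$. Put $y=tw/\pi$, so that $Ny\asymp t$, and $y\le1/2$ if $c_0$ is small. The Cauchy--Schwarz inequality in $Z_2$ gives
\begin{equation}\label{eq:weyl}
\Theta(t)^2\le\E_D\big|\E_{Z_2}e^{2\pi\ii yDZ_2}\big|\le\E\exp\big(-cN\operatorname{dist}(yD,\Z)^2\big).
\end{equation}
The law of $D$ is symmetric and log-concave, with variance of order $N$. Its largest atom is $O(N^{-1/2})$ by Fourier inversion. Chebyshev's inequality shows that the atoms have fallen by half at distance $C\sqrt N$. Log-concavity then gives $\P(D=h)\lesssim N^{-1/2}e^{-c|h|/\sqrt N}$.

Thus \eqref{eq:weyl} is at most $CN^{-1/2}\sum e^{-c|z|}$, summed over the unimodular lattice of points
\[
z=\big(h/\sqrt N,\ \sqrt N(yh-k)\big),\qquad h,k\in\Z .
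\]
If the shortest non-zero vector of a unimodular planar lattice has length $\ell$, then a disc of radius $R\ge1$ contains $O(R^2(1+1/\ell))$ of its points. It follows that
\begin{equation}\label{eq:short}
\Theta(t)^2\lesssim\frac1{\sqrt N}+\max_{(h,k)\ne(0,0)}\frac1{|h|+N|yh-k|}.
\end{equation}
Pairs with $k=0$ give at most $1/(Ny)$, and pairs with $|yh-k|>1/2$ give at most $2/N$. Up to sign, the remaining pairs have $1\le k\le h$ and $y\ge k/(2h)$, so they give at most $2y$. As $N^{-1/2}\le1/(Ny)+y$, this proves the second bound in \eqref{eq:block}.

For the third bound, raise \eqref{eq:short} to the fourth power and bound the maximum over the remaining pairs by a sum. Their contribution to the integral is at most a constant times
\[
\sum_{1\le k\le h}\frac{2h}k\int_\R\frac{dy}{(h+N|yh-k|)^4}\lesssim\frac1N\sum_{1\le k\le h}\frac1{kh^3}\lesssim\frac1N .
\]
The other terms contribute $O(t^{-4}+1/N)$.

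The second bound gives $\Theta\le1/2$ on $[C_2,c_0m]$, for $C_2$ large and $c_0$ small. Suppose that $t\le C_2$ and that $m$ is large in terms of $C_2$. With probability at least $1/2$ we have $|D|\asymp\sqrt N$, and then $|yD|\le1/2$. So \eqref{eq:weyl} is at most $1-ct^2$. This proves the first bound.

\emph{Bounded $m$.} The second and third bounds are now trivial. Let $(z_c)$ be the filling that makes the block live. Its entries are positive integers, and $z=z_{11}$ is bounded. The ratio
\[
R(k)=\frac{\P(Z=k+1)}{\P(Z=k)}=\frac{(z_{12}+z-k)(z_{21}+z-k)}{(k+1)(z_{22}-z+k+1)}
\]
is of order $1$ at $k=z-1$ and $k=z$, because $m_{11}m_{22}=m_{12}m_{21}$. Also $(k+1)R(k)$ is decreasing. Hence the total mass is $O(\P(Z=z))$, and each of $z-1,z,z+1$ has probability at least $c$. The phases at these three points have second difference $2tw\le8c_0$. Therefore $\Theta(t)\le1-c(tw)^2$, and $w\asymp1$.
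\end{proof}

\begin{proposition}\label{prop:decay}
There are constants $d_0,c_1,c_2$ such that the following hold for $d\ge d_0$, with $t_1=c_1\sqrt H\le t_2=c_2H$.
\begin{enumerate}[(a)]
\item If $\rho$ is local and $0\le t\le t_1$, then $|\E[\rho\,\mathbf e]|\lesssim\|\rho\|_2(1+t\sqrt d)^{-6}$.
\item $\displaystyle\int_{t_1}^{t_2}|\varphi(t)|\,\frac{dt}t\lesssim\frac1{H\sqrt d}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Take $c_2=c_0/4$ and $c_1=c_2\sqrt{m_0}$. Then Lemma \ref{lem:block} applies to every live block for $t\le t_2$.

(a) For $t\le t_1$, the first two bounds in \eqref{eq:block} give $\Theta(t)\le(1+t^2)^{-c}$. Condition on $\mathcal G$, and suppose there are at least $cd$ live blocks. Divide them into nine groups of nearly equal size, and let $E_k$ denote averaging over the blocks in group $k$. A function of eight cells does not depend on at least one of the groups, so $\prod_{k=1}^9(\mathrm{Id}-E_k)\rho=0$. Thus $\rho$ is a signed sum of the $2^9-1$ functions $(\prod_{k\in U}E_k)\rho$ with $U\ne\emptyset$.

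Each of these functions is conditionally independent of some group, and $W$ is additive over the blocks. The characteristic function of that group factors out, so
\[
|\E[\rho\,\mathbf e\mid\mathcal G]|\le2^9\,\E[\,|\rho|\mid\mathcal G]\,(1+t^2)^{-cd}.
\]
For $d\ge d_0$ the last factor is $O((1+t\sqrt d)^{-6})$. By Lemma \ref{lem:live} and Cauchy--Schwarz, the event of too few live blocks contributes $O(\|\rho\|_2(dH)^{-3})$. This suffices because $t\sqrt d\lesssim\sqrt{dH}$.

(b) On $[t_1,t_2]$ every live block has $\Theta\le1-c$. Suppose there are at least $cd$ live blocks. Apply H\"older's inequality and the third bound in \eqref{eq:block} to eight of them, and the bound $1-c$ to the others. The integral of $|\E[\mathbf e\mid\mathcal G]|/t$ is then $O(e^{-cd}/H)$. The exceptional event contributes $O((dH)^{-2}\log(2+H))$.
\end{proof}

\section{Error Bounds}\label{sec:bounds}

Enlarge $d_0$ so that Lemma \ref{lem:var} gives $\sigma^2\asymp d$ for $d\ge d_0$, and so that the parameter $f$ of Theorem \ref{thm:nass} is then at least $4$. The upper bounds are proved separately for $d\ge d_0$ and for $5\le d<d_0$.

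\subsection{Upper Bound for Large Tables}

\begin{proposition}\label{prop:large}
Let $d\ge d_0$, and suppose that $\eta\asymp1$, $f\asymp d$ and $f\ge4$. Then
\[
\sup_x\big|\P(W\le x)-\P(\eta\chi_f^2\le x)\big|\lesssim\varepsilon:=\frac{|\E W-\eta f|}{\sqrt d}+\frac{|\sigma^2-2\eta^2f|}d+\frac{S+d|\eta-1|}{d^{3/2}}.
\]
\end{proposition}

\begin{proof}
The characteristic function $\varphi_1(t)=(1-2\ii\eta t)^{-f/2}$ of $\eta\chi^2_f$ satisfies
\[
\frac{\varphi_1'}{\varphi_1}=\ii\eta f-\frac{2\eta^2ft}{1-2\ii\eta t}.
\]
Put $\mathcal R=\varphi'-(\varphi_1'/\varphi_1)\varphi$. By Proposition \ref{prop:ode},
\begin{equation}\label{eq:R}
\mathcal R(t)=O_*(|\E W-\eta f|)+t\,O_*(|\sigma^2-2\eta^2f|)+t^2\,O_*(S+d|\eta-1|).
\end{equation}
Proposition \ref{prop:decay}(a) gives $|\mathcal R(t)|\lesssim\varepsilon\sqrt d\,(1+t\sqrt d)^{-3}$ on $[0,t_1]$. Differentiation shows that $|\varphi_1(t)|(1+2\eta^2ft^2)^{1/2}$ is decreasing for $t\ge0$. So for $t\le t_1$,
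\[
|\varphi(t)-\varphi_1(t)|=\Big|\int_0^t\frac{\varphi_1(t)}{\varphi_1(t')}\mathcal R(t')\,dt'\Big|
\lesssim\frac{\varepsilon\sqrt d}{1+t\sqrt d}\int_0^t\frac{dt'}{(1+t'\sqrt d)^2}=\frac{\varepsilon\,t\sqrt d}{(1+t\sqrt d)^2}.
\]
Hence $\int_0^{t_1}|\varphi-\varphi_1|\,dt/t\lesssim\varepsilon$. On $[t_1,t_2]$, use Proposition \ref{prop:decay}(b) and the bound $|\varphi_1(t)|\lesssim1/(dt^2)$. This range contributes $O(1/(H\sqrt d))$, which is $O(\varepsilon)$.

The density of $\eta\chi^2_f$ is $O(d^{-1/2})$. Esseen's smoothing inequality therefore bounds the Kolmogorov distance by a constant times
\[
\int_0^{t_2}|\varphi-\varphi_1|\,\frac{dt}t+\frac1{t_2\sqrt d}\lesssim\varepsilon .\qedhere
\]
\end{proof}

For the parameters of Theorem \ref{thm:nass}, the first two terms of $\varepsilon$ vanish, and $d|\eta-1|\lesssim S$ by Lemma \ref{lem:var}. For $\eta=1$ and $f=d$, the same lemma gives $\varepsilon\asymp|\sigma^2-2d|/d+S/d^{3/2}$. This proves all the upper bounds when $d\ge d_0$.

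\subsection{Upper Bound for Small Tables}

Let $5\le d<d_0$ and $m=\min m_{ij}$, so that $m\asymp H\asymp1/S$. We may assume that $m$ is large, since the bounds are trivial otherwise. By Lemma \ref{lem:var}, the parameters of Theorem \ref{thm:nass} are $\eta=1+O(1/m)$ and $f=d+O(1/m)$. The distribution functions of $\eta\chi^2_f$ and $\chi^2_d$ thus differ by $O(1/m)$. Both upper bounds now follow from the next statement.

\begin{proposition}\label{prop:small}
If $5\le d<d_0$, then $K(\lambda,\mu)\lesssim1/m$.
\end{proposition}

\begin{proof}
The residuals $\xi_c=(T_c-m_c)/\sqrt{m_c}$ satisfy $W=|\xi|^2$. The vector $\xi$ lies in a $d$-dimensional Euclidean subspace, on a coset $\mathcal L$ of a lattice. The moves on adjacent rows and columns give a basis of this lattice, with lengths at most $\delta=2/\sqrt m$. Let $V$ be its covolume and $\mathcal B_r$ the ball of radius $r$ in the subspace. We claim that
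\begin{equation}\label{eq:count}
V\,\#(\mathcal L\cap\mathcal B_r)=\operatorname{vol}\mathcal B_r+O\big(\delta^2(r+\delta)^{d-2}\big).
\end{equation}
By Minkowski's second theorem, the lattice contains $d$ independent vectors of length at most $\delta$ whose determinant is comparable to the product of their lengths. Replace each by an integer multiple of length in $[\delta,2\delta]$. After division by $\delta$, the resulting basis matrix and its inverse are bounded. So Theorem \ref{thm:gotze} applies uniformly to the cosets of the sublattice that these vectors generate. Averaging over the cosets contained in $\mathcal L$ proves \eqref{eq:count} for $r\ge\delta$. For $r<\delta$ both main terms are $O(\delta^d)$.

The product $\prod m_c^{T_c}$ is constant on $\T_{\lambda,\mu}$. Hence $\pi_{\lambda,\mu}(T)$ is proportional to $\prod m_c^{T_c}e^{-m_c}/T_c!$. Every point of $\mathcal L$ with $|\xi|\le m^{1/8}$ corresponds to a table, and for such points Stirling's formula gives
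\begin{equation}\label{eq:local}
\pi_{\lambda,\mu}(T)=\kappa Ve^{-|\xi|^2/2}\Big(1+\sum_c\frac{\xi_c^3-3\xi_c}{6\sqrt{m_c}}+O\Big(\frac{1+|\xi|^6}m\Big)\Big),
\end{equation}
with $\kappa$ independent of $T$. Sum this over $\mathcal B_r$, where $r\le m^{1/8}$.

By \eqref{eq:count} and summation by parts, the first term gives $\kappa\int_{\mathcal B_r}e^{-|\xi|^2/2}d\xi+O(\kappa\delta^2)$. The second term is odd in $\xi$, so its integral over $\mathcal B_r$ is zero. Its sum is a Riemann sum with cells of diameter $O(\delta)$, and so is $O(\kappa\delta/\sqrt m)$. The third term gives $O(\kappa/m)$. Finally, $\P(|\xi|>m^{1/8})\lesssim1/m$ because $W$ has bounded moments. Taking $r=m^{1/8}$ shows that $\kappa=(2\pi)^{-d/2}+O(1/m)$, and the proposition follows.
\end{proof}

\begin{example}\label{ex:four}
Let the row sums and the column sums both be $(36k,36k,9k)$, so that $d=4$ and $H\asymp k$. The expected counts form the array $k\,(4,4,1)\otimes(4,4,1)$. The vectors $f_1=(2,-4,2)$ and $f_2=(-4,2,2)$ have sum zero. With weights $(1/4,1/4,1)$ they are orthogonal and have squared norm $9$. Adding $\sum_{a,b}z_{ab}\,f_a\otimes f_b$ to the expected counts, with $z\in\Z^4$, therefore gives $W=81|z|^2/k$.

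For odd $k$, Jacobi's four square theorem gives $8\sum_{h\mid k}h$ vectors with $|z|^2=k$. The expansion \eqref{eq:local} is valid for $d=4$ as well, with $\kappa\asymp1$ and here $V\asymp k^{-2}$. So for large $k$, each of these tables has probability of order $k^{-2}$, and
\[
K(\lambda,\mu)\ge\tfrac12\P(W=81)\gtrsim\frac1k\sum_{h\mid k}\frac1h .
\]
The last sum is unbounded over odd $k$, while the right side of \eqref{eq:main} has order $1/k$.
\end{example}

\subsection{Lower Bound}

In this section $m_0=1$. Put
\[
\delta_1=\E W-d,\qquad\delta_2=\sigma^2-2d,\qquad\delta_3=\E(W-\E W)^3-8d .
\]
These are the errors in the first three cumulants. The first step is to show that they cannot all be small together.

\begin{lemma}\label{lem:third}
If all expected counts are at least $1$, then $d\,\delta_1+|\delta_2|+|\delta_3|\gtrsim S$.
\end{lemma}

\begin{proof}
Suppose that the left side is $o(S)$ along a sequence of margins. Put
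\[
u=\sum_i\lambda_i^{-1}=\alpha/n,\qquad v=\sum_i\lambda_i^{-2},
\]
so that $I^2/n\le u\le I$ and $S=u\beta$. As before, primes refer to the columns.

\emph{Step 1: the shape of the margins.} From $d\,\delta_1=o(S)$ we get $(I^2/\alpha)(J^2/\beta)\to0$. After passing to a subsequence and transposing, we may assume that $I^2/n=o(u)$. Since $u\le I/\lambda_I$, this gives $\lambda_I=o(n/I)$. Now $\lambda_I\mu_J\ge n$, so
\begin{equation}\label{eq:shape}
\mu_J/I\to\infty,\qquad I/n\to0,\qquad J/n\to0,\qquad v\le u/J,\qquad Iu'=o(S).
\end{equation}
The fourth relation uses $\lambda_I\ge J$. By \eqref{eq:varapprox}, or directly from \eqref{eq:var}, $\delta_2=u\,[\beta-J^2-2(J-1)]+o(S)$. Here the error in \eqref{eq:varapprox} is $O(S/n+d/n)=o(S)$. Therefore
\begin{equation}\label{eq:beta}
\beta=J^2+2(J-1)+o(\beta).
\end{equation}

\emph{Step 2: the third moment.} Use the rule of Section \ref{sec:moments}. Once the indices that occur only once have been summed out, the sums that remain are $e_3$ and
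\[
\gamma_2=\sum_{a,b}x_a\widetilde A_{ab}x_b,\qquad\gamma_3=\sum_{a,b}x_a\widetilde A_{ab}^2,\qquad\gamma_4=\sum_{a,b}\widetilde A_{ab}^3,\qquad\gamma_5=\tr\widetilde A^3 .
\]
The patterns with fewest indices give the leading terms. There is one pattern with a single index in $\Lambda^3$. The numbers of non-vanishing patterns with two indices in $\Lambda^2Q$, $\Lambda Q^2$ and $Q^3$ are $2$, $4$ and $4$. Among the patterns of $Q^3$ with three indices, $8$ are triangles and the others have sum $-\gamma_4$. Hence
\begin{align*}
\E\Lambda^3&=(1+O(1/n))\,n^2e_3e_3', & \E\Lambda^2Q&=(2+O(1/n))\,n\gamma_2\gamma_2',\\
\E\Lambda Q^2&=(4+O(1/n))\,n\gamma_3\gamma_3', & \E Q^3&=(4+O(1/n))\,n\gamma_4\gamma_4'+8\gamma_5\gamma_5'+O(\gamma\gamma'/n),
\end{align*}
where $\gamma=|\gamma_4|+|\gamma_5|$.

\emph{Step 3: the sums.} The following estimates hold for every partition:
\begin{equation}\label{eq:gammas}
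\begin{aligned}
e_3&=v+O(Iu/n), & \gamma_2,\ \gamma_3&=e_2-e_3+O(Iu/n),\\
\gamma_4&=u-v-(3I-2)/n+O(u/n),\qquad & \gamma_5&=I-1-3u+2v+O\big(\sqrt{Iu/n}\big).
\end{aligned}
\end{equation}
The estimate for $e_3$ follows by expanding the cube, and that for $\gamma_2$ from \eqref{eq:split} and $Ax=x$.

For the others, let $\widehat A$ be $A$ with its diagonal removed, and put $\ell_a=1/\lambda(a)+I/n$. The matrix $F=\widetilde A-\widehat A$ satisfies $|F_{ab}|\lesssim(\ell_a+\ell_b)/n$. We also have
\[
\sum_a\ell_a^2\lesssim u,\qquad\sum_bA_{ab}^2=A_{aa}\le\ell_a,\qquad\sum_b|A_{ab}|\le2,\qquad\sum_b|A_{ab}|\,\ell_b\lesssim\ell_a .
\]
So replacing $\widetilde A$ by $\widehat A$ changes $\gamma_3$ and $\gamma_4$ by $O(u/n)$. The matrix $\widehat A$ has operator norm at most $1$ and squared Hilbert--Schmidt norm at most $I$, while $\sum F_{ab}^2\lesssim u/n$. So the replacement changes $\gamma_5$ by $O(\sqrt{Iu/n})$. Finally,
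\begin{gather*}
\sum_{a,b}x_a\widehat A_{ab}^2=\sum_ax_a(A_{aa}-A_{aa}^2),\qquad\sum_{a,b}\widehat A_{ab}^3=u-\frac{3I-2}n-\sum_aA_{aa}^3,\\
\tr\widehat A^3=I-1-3\sum_aA_{aa}^2+2\sum_aA_{aa}^3 .
\end{gather*}
Substituting $A_{aa}=1/\lambda(a)-1/n=x_a+(I-1)/n$ gives \eqref{eq:gammas}.

\emph{Step 4: the contradiction.} By \eqref{eq:shape} and \eqref{eq:gammas}, the row sums satisfy
\[
\gamma_2,\gamma_3,\gamma_4=u-v+o(u),\qquad\gamma_5=I-1-3u+2v+o(u).
\]
Since $\mu_J\to\infty$, the column sums satisfy
\[
n\gamma_2',\,n\gamma_3'=\beta-J^2+o(\beta),\qquad n\gamma_4'=\beta-3J+2+o(\beta),\qquad\gamma_5'=J-1+O(u').
\]
Also $|e_3'|\le u'/\mu_J$, and $e_3'\ge-(J/n)e_2'$ because $x_a'\ge-J/n$. With \eqref{eq:shape}, these give $\E\Lambda^3\ge-vJ(\beta-J^2)-o(S)$. Collecting the terms of $\E(\Lambda+Q)^3$,
\[
\delta_3\ge-vJ(\beta-J^2)+(u-v)\big[18(\beta-J^2)+4(\beta-3J+2)\big]-8(J-1)(3u-2v)-o(S).
\]
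Substitute \eqref{eq:beta}. The resulting errors are $o(S)$ because $vJ\le u$. Then use $v\le u/2$:
\[
\delta_3\ge(J-1)\big[(12+4J)u-(20+6J)v\big]-o(S)\ge(J-1)(J+2)u-o(S).
\]
By \eqref{eq:beta} the right side is at least $S/2-o(S)$. This contradicts $\delta_3=o(S)$.
\end{proof}

An error in a moment does not by itself force a Kolmogorov error of the same order, because it could come from the far tails. The differential equation rules this out.

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}]
Put $\varepsilon=|\delta_2|/d+S/d^{3/2}$. Let
\[
U=\frac{W-d}{\sqrt d},\qquad U_0=\frac{\chi^2_d-d}{\sqrt d},\qquad D(\zeta)=\E e^{\ii\zeta U}-\E e^{\ii\zeta U_0}.
\]
Equation \eqref{eq:R} with $\eta=1$ and $f=d$ uses only Proposition \ref{prop:ode}, so it holds for every $d$. In the variable $\zeta=t\sqrt d$ it reads
\[
D'(\zeta)=-\frac{2\zeta}{1-2\ii\zeta/\sqrt d}\,D(\zeta)+\frac{e^{-\ii td}\,\mathcal R(t)}{\sqrt d},\qquad D(0)=0 .
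\]
By \eqref{eq:Wmoments}, $U$ has bounded moments. The definition of $O_*$ then shows that the last term and its first three derivatives in $\zeta$ are $O(\varepsilon)$ on $[-1,1]$. Solving the equation and differentiating it gives
\begin{equation}\label{eq:fourth}
|D^{(4)}(\zeta)|\lesssim\varepsilon,\qquad|\zeta|\le1 .
\end{equation}

Let $M_j=\E U^j-\E U_0^j$. Then
\[
M_1=\frac{\delta_1}{\sqrt d},\qquad M_2=\frac{\delta_2+\delta_1^2}d,\qquad M_3=\frac{\delta_3+3\sigma^2\delta_1+\delta_1^3}{d^{3/2}} .
\]
Since $\delta_1\lesssim1$ and $\sigma^2\lesssim d$, Lemma \ref{lem:third} gives
\[
\max_{1\le j\le3}|M_j|\gtrsim\frac{\delta_1}{\sqrt d}+\frac{|\delta_2|}d+\frac{|\delta_3|}{d^{3/2}}\gtrsim\varepsilon .
\]
Fix smooth functions $g_1,g_2,g_3$ supported in $[-1,1]$, with $\int g_j(\zeta)\zeta^k\,d\zeta=j!\,\mathbf1(j=k)$ for $0\le k\le3$. For $0<\theta\le1$, Taylor's theorem and \eqref{eq:fourth} give
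\[
\int g_j(\zeta)D(\theta\zeta)\,d\zeta=(\ii\theta)^jM_j+O(\theta^4\varepsilon).
\]
The left side equals $\E\hat g_j(\theta U)-\E\hat g_j(\theta U_0)$, where $\hat g_j(x)=\int g_j(\zeta)e^{\ii\zeta x}d\zeta$. The total variation of $x\mapsto\hat g_j(\theta x)$ is finite and does not depend on $\theta$. So integration by parts bounds the left side by $CK(\lambda,\mu)$. Choosing $j$ with $|M_j|$ largest gives
\[
K(\lambda,\mu)\ge c\,\theta^3\varepsilon-C\theta^4\varepsilon .
\]
A small fixed $\theta$ completes the proof.
\end{proof}

\section{Further Directions}\label{sec:future}

\subsection{Constants and Sparse Tables}

The constants in Theorems \ref{thm:main} and \ref{thm:nass} have not been computed, so the results give orders of magnitude and do not certify a particular $p$-value. They also leave out expected counts that tend to zero. A single observation in such a cell can move $W$ by an amount comparable to $\sqrt d$, and a sharp formula there presumably needs truncated moments. For $2\le d\le4$, the exact order is tied to lattice point problems such as the circle problem, which remain open.

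\subsection{Higher Dimensional Tables}

Section 5.2 of \cite{simper} defines a swap chain for three-way tables under complete independence, and the argument of Section \ref{sec:char} suggests a route to the corresponding test. The two-way and three-way interactions relax at different rates under that chain. The scalar factor $1-2\ii t$ in Lemma \ref{lem:monomial} would have to be recovered from a system of equations, and Lemma \ref{lem:third} would need a new calculation.

\end{document}
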